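# On the Global Convergence of Sinusoidal Nash Seeking with Ergodic State Dependent Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Nash seeking with sinusoidal perturbations, each node learns from the numerical value of its own payoff and stores a single number. Hanif, Tembine, Assaad and Zeghlache studied this scheme for payoffs that depend on a hidden stochastic state. Their results are local and require diagonal dominance. We show that both restrictions disappear when the constant gains are replaced by one deterministic schedule, chosen without knowledge of the game. For analytic payoffs with strongly connected interactions, the actions converge almost surely, from every initial condition, to a Nash equilibrium whenever one exists. No monotonicity, potential or concavity is needed. If the equilibrium is unique, the state may be any stationary ergodic process. If there are several, ergodicity alone is insufficient for any algorithm, and we assume an arbitrarily slow rate in the ergodic theorem, fixed in advance. We also determine all solution concepts that the scheme can learn. They include the social optimum. The results are applied to power control over fading channels.

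## 1. Introduction

Consider $N$ nodes that interact through a random environment. At time $k$, node $j$ picks an action $a_{j,k}\in[0,1]$ and is told the number $\tilde r_{j,k}=r_j(S_k,a_k)$. It sees neither the state $S_k$ nor the other actions, and it does not know the function $r_j$. The states may be strongly correlated in time, as the gains of a fading channel are. The goal is a Nash equilibrium of the expected payoffs.

• Most payoff-based schemes imitate gradient play. Frihauf, Krstić and Başar [2] add a sinusoid to each action and integrate its product with the payoff. Measurement noise is allowed in [3]. Hanif et al. [1] give a discrete-time version for state dependent payoffs. Their stability results are local and require a diagonally dominant Hessian, and ergodicity enters through an averaging identity assumed along the trajectory. They leave global convergence open. Later nonlocal results rest on a structure such as monotonicity [4, 5] or a potential [10].

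• In general games, time-invariant uncoupled dynamics cannot always converge [6]. Auxiliary states can stabilize a given mixed equilibrium locally, but not with one design for all games [7]. For finite games there are global results based on random search, in which players keep test statistics or moods. See [8] for Nash equilibria and [9] for the social optimum.

• Dürr et al. [10] showed that extremum seeking approximates a Lie bracket. Higher brackets have since been used to accelerate it [11], and nested time scales to reach Stackelberg equilibria [12]. Two works are closest to our method. Michalowsky, Gharesifard and Ebenbauer [13] use iterated brackets to pass information along a known communication graph. Agrachev, Baryshnikov and Sarychev [14], following Li and Khaneja, steer a family of systems with one control, provided that its brackets span a dense space. We borrow both ideas. In our setting the graph is unknown, there is no communication, density has to be proved, and the brackets must be generated under noise that need not mix.

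### 1.1 Contribution

We keep the recursion of [1], with its sinusoids and the learning rate $1/k$, and we schedule its gains.

- The scheme can follow any ODE compatible with the information available to the nodes, uniformly over all stationary state processes with a given moment bound (Theorem 1).
- One schedule gives global almost sure convergence to a Nash equilibrium, even if gradient play is repelled from every equilibrium (Theorem 2). We know of no earlier Nash seeking scheme that does this without a structural hypothesis of the kind above, even in the absence of noise.
- A solution concept can be learned exactly when it is equivariant and of Baire class one (Theorem 3). In particular, the price of anarchy can be removed without messages or prices (Corollary 1).

Theorem 4 treats Lipschitz payoffs. Proposition 1 shows that the main hypotheses cannot be dropped.

### 1.2 Structure of the paper

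Section 2 describes the problem and the algorithm. Section 3 states the results, Section 4 applies them to a wireless network, and Section 5 concludes. The proofs are in the appendices.

### 1.3 Notations

| Symbol | Meaning |
|---|---|
| $\mathcal A=[0,1]^N$ | action profiles |
| $R$, $Q_m$ | expected game, empirical game |
| $\mathcal G$, $\mathcal C$ | analytic games, connected analytic games |
| $\sigma(y)=1/(1+e^{-y})$ | limiter, applied coordinatewise |
| $\lvert\cdot\rvert$ | maximum norm on $\mathbb R^N$ |
| $\lVert\cdot\rVert$ | norm of $\mathcal H=L^2(\mathcal A;\mathbb R^N)$ |
| $e_j$, $\partial_j$ | $j$th unit vector, derivative in that direction |

## 2. Problem Formulation and Proposed Algorithm

A *game* is a continuous map $Q:\mathcal A\to\mathbb R^N$ whose $j$th component is the payoff of node $j$. Subscripts $i,j$ on a game denote components. Sets of games carry the topology of uniform convergence. The expected game is $R(a)=\mathbb E\,r(S_1,a)$.

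**Definition 1 (Nash equilibrium).** A profile $a^*$ is a Nash equilibrium of $Q$ if $Q_j(a^*)\ge Q_j(a_j,a^*_{-j})$ for all $j$ and all $a_j\in[0,1]$. The equilibria of $R$ are the state-independent equilibria of [1].

**Definition 2 (Interaction graph).** Let $\ell_{ij}(Q)$ be the maximum of $|Q_j(a)-Q_j(a')|$ over profiles that differ only in coordinate $i$. Draw an edge $i\to j$ when $\ell_{ij}>0$. Node $i$ is an *ancestor* of $j$ if $i=j$ or a directed path leads from $i$ to $j$. The game is *connected* if every node is an ancestor of every other.

Let $\mathcal G$ be the set of Lipschitz games with all $\ell_{jj}>0$ for which $Q\circ\sigma$ has a bounded holomorphic extension to some tube $\{|\operatorname{Im}y|<\delta\}$. This last property holds for all payoffs that are real analytic near $\mathcal A$. Let $\mathcal C$ be the set of connected games in $\mathcal G$.

### 2.1 Learning algorithm

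Fix rationally independent frequencies $\Omega_j$ and arbitrary phases $\phi_j$. Put $\lambda_k=1/k$ and $t_k=\lambda_1+\dots+\lambda_k$. Node $j$ stores one number $x_{j,k}$, and for $k\ge1$

$$a_{j,k}=\sigma\big(x_{j,k}+b_k\sin(\Omega_jt_k+\phi_j)\big),\tag{1}$$

$$x_{j,k+1}=x_{j,k}+\lambda_k\,z_{j,k}\,b_k\sin(\Omega_jt_k+\phi_j)\,\tilde r_{j,k}.\tag{2}$$

A *schedule* is a deterministic choice of amplitudes $b_k>0$ and gains $z_{j,k}\in\mathbb R$.

**Remark 1.** The recursion differs from that of [1] in three ways. The gains and amplitudes are scheduled, with gains of either sign. The limiter keeps the actions feasible. The frequencies satisfy a stronger nonresonance condition.

### 2.2 Interpretation of the proposed algorithm

With constant gains, (2) estimates one partial derivative. A gain that varies with the sinusoids lets node $j$ move at a speed equal to any local average of its payoff. Such motions do not commute. If nodes $i$ and $j$ move in turn and then reverse their gains in turn, node $j$ is left with a small displacement that depends on the payoff of $i$. Repeating this performs computations on the payoffs of all ancestors of $j$.

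The algorithm has a symmetry. For $y\in\mathbb R^N$, let $\mu_y$ be the diffeomorphism of $\mathcal A$ with $\mu_y(\sigma(x))=\sigma(x+y)$, and put $T_yQ=Q\circ\mu_y$. The nodes cannot distinguish the game $Q$ started at $x$ from the game $T_yQ$ started at $x-y$. The maps $T_y$ preserve $\mathcal G$, $\mathcal C$ and every $\ell_{ij}$.

## 3. Main results

*Block* $m$ consists of the times $2^m<k\le2^{m+1}$. The *empirical game* at its start is

$$Q_m=2^{-m}\sum_{k\le 2^m}r(S_k,\cdot).$$

**Assumption A1 (State and payoffs).** The process $(S_k)$ is stationary and ergodic, and $r$ is measurable. There are $\delta>0$ and a function $L$ with $\mathbb E L(S_1)^2<\infty$ such that, for every state $S$ and node $j$:

- $r_j(S,\cdot)$ is bounded by $L(S)$ and is $L(S)$-Lipschitz;
- $r_j(S,\sigma(\cdot))$ has a holomorphic extension to $\{|\operatorname{Im}y|<\delta\}$ bounded by $L(S)$.

Additive measurement noise can be included in the state.

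**Assumption A2 (Own actions matter).** $\ell_{jj}(R)>0$ for every $j$.

Under A1 and A2 we have $R\in\mathcal G$. The next assumption is used only where stated. Fix once and for all a sequence $d_m\downarrow0$, as slow as desired.

**Assumption A3 (Ergodic rate).** $\|Q_m-R\|=O(d_m)$ almost surely.

For $d_m=1/m$, this holds whenever the autocovariances of $r_j(S_k,a)$ decay like some negative power of the lag, uniformly in $a$. Indeed, $\mathbb E\|Q_m-R\|^2$ then decays geometrically.

### 3.1 Convergence to ODE

**Definition 3 (Admissible field).** A continuous map $f(Q,x)\in\mathbb R^N$ is *admissible* if $f_j(Q,x)=f_j(Q',x')$ whenever $T_xQ_i=T_{x'}Q'_i$ for every ancestor $i$ of $j$ in $Q$.

This restriction is unavoidable, since node $j$ receives the same payoffs in the two situations. On connected games it says only that $f$ is a function of $T_xQ$.

A *program* of duration $\tau$ is a choice of gains on finitely many consecutive blocks, together with a *clock*. The clock is a deterministic partition of $[0,\tau)$ into consecutive nonempty intervals $[\theta_k,\theta_{k+1})$, one for each step. On such an interval put $x(\theta)=x_k$ and $Q(\theta)=Q_m$, where $k$ lies in block $m$. Let $x(\tau)$ be the value after the last step. The *residual* of a field $f$ is

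$$\operatorname{res}_f(\theta)=x(\theta)-x(0)-\int_0^\theta f(Q(s),x(s))\,ds .$$

**Theorem 1 (Uniform convergence to any admissible ODE).** *Let $\mathcal K\subset\mathcal G$ be compact and let $f$ be admissible on $\mathcal K\times\mathbb R^N$. For all $b,\tau,\Lambda,\rho,\varepsilon>0$ and every starting block, there is a program with amplitude $b$, duration $\tau$ and $|z_{j,k}|\le\varepsilon$ that has the following property.*

*Whenever A1 holds with $\mathbb EL^2\le\Lambda$, there is an event of probability at least $1-\varepsilon$ on which, for every $x(0)$,*

$$|\operatorname{res}_f(\theta)|\le\varepsilon$$

*for all $\theta\le\tau$ such that $Q(s)\in\mathcal K$ and $|x(s)|\le\rho$ for all $s<\theta$.*

The ergodic theorem has no uniform rate. Uniformity is possible here because the ODE is driven by the empirical game, whose fluctuations obey bounds valid for all stationary processes.

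### 3.2 Global convergence

**Theorem 2 (Global Nash seeking).** *There is a schedule with $z_{j,k}\to0$ and $b_k\to0$, depending only on $N,\Omega,\phi$ and $(d_m)$, with the following property. Assume A1, A2 and one of these conditions:*

*(a) $R$ has exactly one Nash equilibrium, and either $R$ is connected or each $R_j$ is quasiconcave in $a_j$;*

*(b) $R$ is connected and has a Nash equilibrium, and A3 holds.*

*Then almost surely, for every initial condition, the actions $a_k$ converge to a Nash equilibrium of $R$. The limit depends only on $R$.*

Call a map $\Phi:\mathcal C\to\mathcal A$ *learnable* if some schedule gives $a_k\to\Phi(R)$ almost surely, from every initial condition, whenever A1–A3 hold and $R\in\mathcal C$. Call it *equivariant* if $\Phi(Q)=\mu_y\Phi(T_yQ)$ for all $Q$ and $y$. It is of *Baire class one* if it is a pointwise limit of continuous maps.

**Theorem 3 (Learnable solutions).** *A map $\Phi$ is learnable if and only if it is equivariant and of Baire class one. The schedule can be chosen so that A3 is not needed at games where $\Phi$ is continuous.*

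**Corollary 1 (Social optimum).** *There is a schedule under which, for A1–A3 and connected $R$, the actions converge almost surely from every initial condition to a global maximizer of $\sum_jR_j$. If the maximizer is unique, A3 is not needed.*

**Theorem 4 (Lipschitz payoffs).** *Delete the holomorphic extension from A1 and from the definition of $\mathcal G$, and allow unbounded amplitudes. Then Theorems 2 and 3 and Corollary 1 hold with $\sigma(x_k)$ in place of $a_k$.*

**Proposition 1 (The hypotheses are needed).** *No deterministic payoff-based rule, whatever its memory, makes $a_k$ converge almost surely to a Nash equilibrium throughout any one of the following classes:*

*(i) connected concave quadratic games with bounded stationary ergodic states;*

*(ii) connected $C^\infty$ games with a unique equilibrium and no noise;*

*(iii) polynomial games satisfying A2, with a unique equilibrium and no noise.*

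## 4. Example: A Generic Wireless Network with Interference

The power control game of [1] has payoffs

$$r_j(S,a)=B\log\Big(1+\frac{a_jg_{jj}}{n_0+\sum_{i\ne j}a_ig_{ij}}\Big)-\kappa a_j .$$

Here $S=(g_{ij})$ is the matrix of channel gains, $B$ is the bandwidth, $n_0>0$ is the noise power and $\kappa$ is a price. The analysis in [1] requires each mean direct gain to dominate the mean cross gains.

Suppose that the links undergo independent Rayleigh fading with polynomially decaying correlations, as in Clarke's model. Theorem 2 then gives global convergence to an equilibrium for all positive mean gains. Another schedule, with the same feedback, reaches a global maximizer of the total payoff. For $\kappa=0$ this is the nonconcave ergodic sum rate.

Gradient play cannot do this in general. Take three links without fading, each disturbed only by the next one, with direct gain $1$ and cross gain $\gamma>2$. For a suitable price, the equilibrium is unique and is unstable for gradient play, while Theorem 2(a) applies. Appendix B gives the details.

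## 5. Concluding remarks

**Work presented.** Locality, diagonal dominance and inefficiency are consequences of constant gains. With scheduled gains, one integrator per node suffices to learn every equivariant solution concept of Baire class one.

**Convergence time.** The schedule comes from an approximation argument and is extremely slow. We claim no rate. Short explicit programs for particular families of games would be of practical interest.

**Prior coordination.** The nodes share the time index, and the schedule is computed offline from all the frequencies. We do not claim that a node has an incentive to follow it.

**Open question.** We do not know whether vanishing amplitudes suffice for all smooth concave games.

## Appendix A. Convergence Theorems

Sections A.1 and A.2 use only stationarity and the first item of A1. We write $\|\cdot\|_2$ for the $L^2$ norm over the probability space.

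### A.1 Fluctuations of ergodic averages

The following spectral argument is standard; compare [15].

**Lemma 1.** *Let $(Y_k)$ be stationary with values in a Hilbert space and $\|Y_1\|_2\le1$. Put $\bar Y_m=2^{-m}\sum_{k\le2^m}Y_k$. Let $m$ range over finitely many consecutive blocks, and $k$ over their steps. Then:*

*(a) $\|\sum_mc_m(\bar Y_{m+1}-\bar Y_m)\|_2\le C\max_m|c_m|$ for deterministic $c_m$;*

*(b) $\sum_l\|\bar Y_{m_{l+1}}-\bar Y_{m_l}\|_2^2\le C$ for deterministic $m_1\le m_2\le\cdots$;*

*(c) $\|\sum_k\lambda_kY_k-\ln2\sum_m\bar Y_m\|_2\le C$;*

*(d) $\|\sum_k\lambda_ke^{\mathrm i\alpha t_k}Y_k\|_2\le C_\alpha$ for real $\alpha\ne0$.*

*The constant $C$ is absolute, and $C_\alpha$ depends only on $\alpha$.*

*Proof.* By Herglotz's theorem, $\|\sum c_kY_k\|_2\le\sup_{|\omega|\le\pi}|\sum c_ke^{\mathrm ik\omega}|$. So for (a), (c) and (d) it suffices to bound the sums with $Y_k=e^{\mathrm ik\omega}$.

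Write $D_m$ for the corresponding average, and put $\eta_m=\min(2^m|\omega|,(2^m|\omega|)^{-1})$. Then $\sum_m\eta_m\le4$. Since $|D_m-1|\le2^m|\omega|$ and $|D_m|\le\pi/(2^m|\omega|)$, we get $\sum_m|D_{m+1}-D_m|\le C$. This proves (a). For (b), apply (a) with one sign on each range $[m_l,m_{l+1})$ and average the square over all choices of signs.

Let $\gamma_m$ be the sum of $\lambda_ke^{\mathrm i\alpha t_k}$ over block $m$. For every real $\alpha$,

$$\Big|\sum_{k\in\text{block }m}\lambda_ke^{\mathrm i\alpha t_k}e^{\mathrm ik\omega}-\gamma_mD_m\Big|\le C_\alpha\eta_m .$$

If $2^m|\omega|\le1$, this follows by comparing $e^{\mathrm ik\omega}$ and $D_m$ with $1$. Otherwise, sum by parts: on the block, $\lambda_ke^{\mathrm i\alpha t_k}$ has maximum and total variation at most $(1+|\alpha|)2^{-m}$.

For $\alpha=0$ we have $\gamma_m=\ln2+O(2^{-m})$, which gives (c). For $\alpha\ne0$, the partial sums of $\gamma_m$ differ from integrals of $e^{\mathrm i\alpha t}$ by at most $|\alpha|\sum\lambda_k^2$, so they are bounded. Since $D_m$ has bounded variation, $\sum\gamma_mD_m$ is bounded too. This gives (d). ∎

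### A.2 Lie brackets under stationary noise

Fix $b$. Call a field $X:\mathcal H\times\mathbb R^N\to\mathbb R^N$ *tame* if it is smooth and its derivatives of each order are bounded on bounded sets. Tame fields form a Lie algebra under $[X,Y]=(D_xY)X-(D_xX)Y$.

Call $X$ *realizable* if the conclusion of Theorem 1 holds for it, with the condition $Q(s)\in\mathcal K$ replaced by $\|Q(s)\|\le\rho$. The estimates below are made at the times allowed by that conclusion. Constants never depend on the starting block, on $x(0)$, or on the process beyond $\Lambda$.

For $\psi\in C_c^\infty((-b,b)^N)$ put

$$u_{j,\psi}(Q,x)=\int\psi(p)\,Q_j(\sigma(x+p))\,dp .$$

This is a bounded linear function of $Q$, and derivatives in $x$ can be moved onto $\psi$. So $u_{j,\psi}e_j$ is tame. Let $\mathfrak L(b)$ be the Lie algebra generated by these fields.

**Lemma 2.** *Each field $u_{j,\psi}e_j$ is realizable.*

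*Proof.* Write $u=u_{j,\psi}$. A small change of $\psi$ in $L^2$ changes $u$ uniformly little on bounded sets. We may therefore assume that $\psi$ vanishes near $\{p_j=0\}$.

Put $\Theta_k=(\Omega_it_k+\phi_i)_i$ and $p(\Theta)=(b\sin\Theta_i)_i$. For $\Theta$ uniform on the torus, $p(\Theta)$ has density $\nu(p)=\prod_i\pi^{-1}(b^2-p_i^2)^{-1/2}$.

Use $J$ groups of $M$ blocks each, and let $\Sigma\ge JM/2$ be the sum of their $\lambda_k$. Give step $k$ the clock length $h_k=\tau\lambda_k/\Sigma$. Set $z_{i,k}=0$ for $i\neq j$, and

$$z_{j,k}=\frac{\tau}{\Sigma}\,\frac{\psi(p)}{p_j\,\nu(p)}\quad\text{at }p=p(\Theta_k).$$

These gains are $O(1/\Sigma)$. The recursion becomes $x_{k+1}=x_k+h_kG(S_k,\Theta_k,x_k)e_j$, where

$$G(S,\Theta,x)=(\psi/\nu)(p(\Theta))\;r_j(S,\sigma(x+p(\Theta))).$$

The function $G$ is bounded by $CL(S)$ and is $CL(S)$-Lipschitz in $(\Theta,x)$. Its mean over $\Theta$ is $u(r(S,\cdot),x)$.

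For $k$ in block $m$, let $\Delta_k(x)=G(S_k,\Theta_k,x)-u(Q_m,x)$. We claim that, for each group and each $x$,

$$\mathbb E\Big|\sum_{k\in\text{group}}\lambda_k\Delta_k(x)\Big|=o(M)\quad\text{as }M\to\infty .\tag{3}$$

Given $\eta>0$, replace $G$ by a Fejér mean in $\Theta$ with error at most $\eta L(S)$. Its degree can be chosen independently of $S$, and its coefficients are bounded by $CL(S)$. By rational independence, every nonconstant term has a nonzero frequency in $t_k$, so Lemma 1(d) bounds its sum. The constant term is $u(r(S_k,\cdot),x)$. By linearity of $u$ and Lemma 1(c), its sum cancels that of $u(Q_m,x)$ up to an error bounded in $L^2$. The left side of (3) is thus at most $C\eta M+C_\eta$, which proves the claim.

Put $L_k=L(S_k)+2^{-m}\sum_{l\le2^m}L(S_l)$. Then $\Delta_k$ is bounded by $CL_k$ and is $CL_k$-Lipschitz. For a group $g$, put $\Gamma_g=\sum_{k\in g}h_kL_k$, so that $\|\Gamma_g\|_2\le C/J$. Within the group, $x$ moves by at most $C\Gamma_g$. Freezing $x$ at the start of each complete group gives

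$$|\operatorname{res}|\le\sum_g\sup_{|x|\le\rho}\Big|\sum_{k\in g}h_k\Delta_k(x)\Big|+C\sum_g\Gamma_g^2+C\max_g\Gamma_g .$$

The last two terms have expectation $O(J^{-1/2})$. For fixed $J$, the first tends to zero in mean as $M\to\infty$, by (3), the Lipschitz bound and a finite net of values of $x$. Choose $J$, then $M$, and apply Markov's inequality. ∎

**Lemma 3.** *Every field in $\mathfrak L(b)$ is realizable.*

*Proof.* The generators are closed under negation, and positive multiples are obtained by rescaling the clock. It suffices to show that $X+Y$ and $[X,Y]$ are realizable whenever $\pm X$ and $\pm Y$ are tame and realizable.

*Construction for the bracket.* Let $K$ be a multiple of $J$, and put $h=(\tau/K)^{1/2}\le1$. Concatenate $K$ cycles. Each consists of programs of duration $h$ for $X$, $Y$, $-X$, $-Y$, in this order. Choose them so accurately that the gains are at most $\varepsilon$ and, with probability at least $1-\varepsilon/2$, all $4K$ residuals are at most $h^3$ for all initial points. We work on this event.

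Let $s\in[0,4Kh]$ be the concatenated clock. The clock of the new program is $\theta=hs/4$. The field being followed is $\alpha(s)X+\beta(s)Y$, where $\alpha,\beta$ take values in $\{0,\pm1\}$. Their primitives $\bar\alpha,\bar\beta$ are bounded by $h$ and vanish at the times $s_l=4lh$.

Put $y_l=(Q(s_l),x(s_l))$ and

$$v_l^2=\frac1{4h}\int_{s_l}^{s_{l+1}}\|Q(s)-Q(s_l)\|^2ds,\qquad\Xi^2=\sum_lv_l^2 .$$

Apply Lemma 1(b) for each fixed offset $s-s_l$ and average over the offset. This gives $\mathbb E\,\Xi^2\le C$, regardless of how many blocks the inner programs use.

*One cycle.* During cycle $l$,

$$x(s)-x(s_l)=\bar\alpha(s)X(y_l)+\bar\beta(s)Y(y_l)+O(h^2+hv_l).$$

Over the cycle, $\int\beta\bar\alpha=-\int\alpha\bar\beta=h^2$, while $\alpha$, $\beta$, $\alpha\bar\alpha$ and $\beta\bar\beta$ have integral zero. Taylor expansion at $y_l$ therefore gives

$$x(s_{l+1})-x(s_l)=h^2[X,Y](y_l)+D_QX(y_l)I_l+D_QY(y_l)I'_l+O(h^3+h^2v_l+hv_l^2).\tag{4}$$

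Here $I_l=\int\alpha Q\,ds$ and $I_l'=\int\beta Q\,ds$ over the cycle. Both have norm at most $4hv_l$.

The remainders in (4) sum to at most $Ch(1+\Xi)^2$. The same bound covers a final incomplete cycle, and the difference between $\sum h^2[X,Y](y_l)$ and $\int[X,Y]\,d\theta$.

*The linear terms.* Absolute values would give only $\sum\|I_l\|\le C\Xi$, so cancellation is needed. We treat $I_l$; the argument for $I_l'$ is the same. Divide the cycles into $J$ equal consecutive groups, and let $l^*$ be the first cycle in the group of $l$.

Over a whole group, $\sum I_l=-\int\bar\alpha\,dQ$. The jump times of $Q$ are deterministic, so Lemma 1(a) bounds the $L^2$ norm of this sum by $Ch$. If we replace $D_QX(y_l)$ by $D_QX(y_{l^*})$, the complete groups therefore contribute at most a random variable of mean $CJh$.

It remains to bound the cost of this replacement. By Cauchy–Schwarz, the sum of $hv_l$ over one group is at most $CJ^{-1/2}\Xi$. This handles a final incomplete group. With (4), it also gives

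$$|x(s_l)-x(s_{l^*})|\le CJ^{-1/2}(1+\Xi).$$

Next put $\Upsilon^2=h^2\sum_l\|Q(s_l)-Q(s_{l^*})\|^2$. Applying Lemma 1(b) for each of the $K/J$ positions within a group gives $\mathbb E\Upsilon^2\le C/J$. The cost of the replacement is at most

$$C\sum_lhv_l\big(\|Q(s_l)-Q(s_{l^*})\|+|x(s_l)-x(s_{l^*})|\big)\le C\,\Xi\Upsilon+CJ^{-1/2}(1+\Xi)^2 .$$

Altogether, the residual of $[X,Y]$ is bounded by a random variable that does not depend on $x(0)$ and has mean at most $C(Jh+J^{-1/2})$. Choose $J$ large, then $K$ large, and apply Markov's inequality.

*The sum.* Use $K=\tau/h$ cycles, each consisting of programs of duration $h$ for $X$ and $Y$, with $\theta=s/2$. Define $v_l$ and $\Xi$ in the same way. A cycle moves $x$ by $h(X+Y)(y_l)+O(h^2+hv_l)$. The residual is thus at most $C\sqrt h\,(1+\Xi)$. ∎

### A.3 Density of the brackets: Proof of Theorem 1

**Lemma 4 (Centers).** *On the set of continuous functions $q:\mathcal A\to\mathbb R$ that depend on $a_i$, there is a continuous real function $c_i$ with $c_i(T_yq)=c_i(q)-y_i$.*

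*Proof.* Let $v(t)$ be the maximum of $|q(\mu_{e_i}a)-q(a)|$ over profiles with $a_i=\sigma(t)$. It is continuous and tends to $0$ at $\pm\infty$. If $v$ vanished identically, iterating $\mu_{e_i}$ would show that $q$ does not depend on $a_i$.

Let $c_i(q)$ be the barycenter of $(v-\frac12\max v)_+$. Under small changes of $q$, this function changes uniformly little and its support stays bounded, so $c_i$ is continuous. Replacing $q$ by $T_yq$ replaces $v(t)$ by $v(t+y_i)$. ∎

**Lemma 5.** *Let $\mathcal K\subset\mathcal G$ be compact. Every admissible field on $\mathcal K\times\mathbb R^N$ is a locally uniform limit of fields in $\mathfrak L(b)$.*

*Proof.* Call a function *regular* if all its $x$-derivatives exist and are jointly continuous. Let $\bar{\mathfrak L}$ be the closure of $\mathfrak L(b)$ under locally uniform convergence of all $x$-derivatives. It is a Lie algebra. Let $\mathcal F_j$ be the space of regular functions $g$ with $ge_j\in\bar{\mathfrak L}$.

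We use the Stone–Weierstrass theorem in the following form. On a compact space, a unital algebra of continuous real functions approximates every continuous function that agrees on all pairs of points which the algebra does not separate.

*Step 1: a Wronskian identity.* In this step a prime denotes $\partial_j$, and $[u,v]=uv'-vu'$. Let $W(u,v,w)$ be the Wronskian determinant, and define

$$\Pi_{u,v,w}=\sum_{\text{cyclic}}\operatorname{ad}_{ue_j}\operatorname{ad}_{[v,w]e_j}.$$

With $n=[v,w]$ we have

$$[u,[n,g]]=un\,g''-u'n\,g'+(u'n'-un'')g .$$

The cyclic sums of $un$, $u'n$ and $un'$ are determinants with a repeated row, so they vanish. Those of $u'n'$ and $un''$ are $-W$ and $W$. Hence

$$\Pi_{u,v,w}(ge_j)=-2W(u,v,w)\,g\,e_j.\tag{5}$$

This identity for vector fields on a line is classical; see [16]. If $u,v,w$ depend on $x$ only through $x_j$, then for $i\ne j$ we also get

$$\Pi_{u,v,w}(ge_i)=\sum_{\text{cyclic}}u\,(ng')'\,e_i=0 .\tag{6}$$

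*Step 2: Wronskians determine the payoff.* Let $\mathcal B=(-b/2,b/2)^N$. Fix $(Q,x)$ and put $q(p)=Q_j(\sigma(x+p))$. We claim that

$$P(\partial_j)q=0\text{ on }\mathcal B\text{ for a polynomial }P\quad\Longrightarrow\quad P=0.\tag{7}$$

By analyticity, the equation holds on all of $\mathbb R^N$. If $P\neq0$, then $q$ is an exponential polynomial on every line parallel to $e_j$. It has finite limits at both ends of each such line, so it is constant on it. This contradicts $\ell_{jj}>0$.

For $\psi\in C_c^\infty(\mathcal B)$ put $Z(\psi)=\int\psi\,(q,\partial_jq,\partial_j^2q)\in\mathbb R^3$. By (7), $Z$ is onto. Moreover,

$$W(u_{j,\psi_1},u_{j,\psi_2},u_{j,\psi_3})(Q,x)=\det(Z(\psi_1),Z(\psi_2),Z(\psi_3)).$$

Suppose that all these Wronskians take the same values at a second point, with data $\hat q$ and $\hat Z$. Cramer's rule gives $\hat Z=AZ$ for a matrix $A$ of determinant $1$. Thus $\partial_j^l\hat q=P_l(\partial_j)q$ on $\mathcal B$ for $l=0,1,2$, with $\deg P_l\le2$.

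By (7), $P_l(t)=t^lP_0(t)$. So $P_0$ is a real constant, $A=P_0I$ and $P_0^3=1$. Therefore $\hat q=q$ on $\mathcal B$, and hence everywhere. The Wronskians thus determine $T_xQ_j$.

*Step 3: $\mathcal F_j$ contains every regular $g$ that is determined by $T_xQ_j$.* On a given compact set, choose finitely many $u_l=u_{j,\psi_l}$, with $\psi_l\in C_c^\infty(\mathcal B)$, that have no common zero. Write

$$g=\sum_l\frac{gu_l}{\sum_{l'}u_{l'}^2}\,u_l .$$

By Step 2 and Stone–Weierstrass, the coefficients are uniform limits of polynomials in the Wronskians. By (5), $ge_j$ is then a locally uniform limit of fields $g_ne_j\in\mathfrak L(b/2)$.

Translation of $x$ by an element of $\mathcal B$ maps $\mathfrak L(b/2)$ into $\mathfrak L(b)$. For a mollifier $\zeta$ supported in $\mathcal B$, Riemann sums therefore show that $g_n*\zeta\in\mathcal F_j$. Now $g_n*\zeta\to g*\zeta$ with all derivatives, and $g*\zeta\to g$ with all derivatives as $\zeta$ concentrates at $0$. Hence $g\in\mathcal F_j$.

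*Step 4: $\mathcal F_j$ is a unital algebra.* Let $\eta=x_j-c_j(Q_j)=-c_j(T_xQ_j)$. By Step 3, $\mathcal F_j$ contains $1$, $\eta$, $\eta^2$ and $\eta^3$. Since $W(1,\eta,\eta^3)=6\eta$, equation (5) gives $\eta\mathcal F_j\subset\mathcal F_j$. Finally, $[u,\eta v]-[\eta u,v]=2uv$.

*Step 5: transfer along an edge.* Let $i\ne j$ and $\epsilon>0$. Put $\chi=(\ell_{ij}(Q)-\epsilon)_+$ and $\xi=\chi\cdot(x_i-c_i(Q_j))$, with $\xi=0$ where $\chi=0$. By Step 3, $\xi\in\mathcal F_j$. For $g\in\mathcal F_i$,

$$[ge_i,\xi e_j]=\chi g\,e_j-\xi\,\partial_jg\,e_i\in\bar{\mathfrak L}.$$

By (5) and (6), the operator $\Pi_{1,\eta,\eta^2}$ maps this field to $-4\chi g\,e_j$. Hence $\chi\mathcal F_i\subset\mathcal F_j$.

*Step 6: conclusion.* Suppose that $\mathcal F_j$ does not separate $(Q,x)$ from $(Q',x')$. Since it contains every $u_{j,\psi}$, we have $T_xQ_j=T_{x'}Q'_j$. In particular, $\ell_{ij}(Q)=\ell_{ij}(Q')$. If this number is positive, Step 5 with small $\epsilon$ shows that $\mathcal F_i$ does not separate the two points either.

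By induction along paths, $T_xQ_i=T_{x'}Q_i'$ for all ancestors $i$ of $j$. So the $j$th component of an admissible field agrees at the two points. Step 4 and Stone–Weierstrass finish the proof. ∎

*Proof of Theorem 1.* By Lemma 5, choose $X\in\mathfrak L(b)$ within $\varepsilon/(2\tau)$ of $f$ on $\mathcal K\times\{|x|\le\rho\}$. Apply Lemma 3 with accuracy $\varepsilon/2$ and a radius that exceeds both $\rho$ and $\max_{\mathcal K}\|Q\|$. ∎

### A.4 Construction of the schedule

Let $(w_{ij})$ be the $N$th power of the matrix $(\ell_{ij})$. On $\mathcal G$, we have $w_{ij}>0$ exactly when $i$ is an ancestor of $j$.

**Lemma 6.** *Let $\mathcal D$ be $\mathcal G$ or $\mathcal C$. Let $\Phi_n:\mathcal D\to\mathbb R^N$ be continuous maps such that the fields $\Phi_n(Q)-x$ are admissible. There is a schedule with $z_{j,k}\to0$ and $b_k\to0$ that has the following property. Assume A1, A2, $R\in\mathcal D$ and one of these conditions:*

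*(i) $\sigma(\Phi_n(Q^n))\to a^*$ for every sequence $Q^n\to R$ in $\mathcal D$;*

*(ii) $\sigma(\Phi_n(R))\to a^*$, and A3 holds.*

*Then almost surely, for every $x_1$, both $\sigma(x_k)$ and $a_k$ converge to $a^*$.*

*Proof.* Let $\mathcal K_n$ consist of the $n$-Lipschitz games with all $\ell_{jj}\ge1/n$ whose extension exists and is bounded by $n$ on $\{|\operatorname{Im}y|<1/n\}$. If $\mathcal D=\mathcal C$, require also that all $w_{ij}\ge1/n$. By the theorems of Arzelà–Ascoli and Montel, $\mathcal K_n$ is compact. So $\|\cdot\|$ induces its topology.

Apply Birkhoff's theorem to $L$, and to $r(\cdot,a)$ for a countable dense set of profiles $a$. Almost surely $Q_m\to R$ uniformly, and some $\mathcal K_n$ contains $R$ and all but finitely many $Q_m$.

*The stages.* We construct stages $n=1,2,\dots$ in order, with zero gains between them. The amplitude is $1/n$ from the end of stage $n-1$ to the end of stage $n$.

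Start stage $n$ after stage $n-1$ has ended, at a block $m_n\ge n$ so late that, for $Q,Q'\in\mathcal K_n$,

$$\|Q-Q'\|\le n\,d_{m_n}\quad\Longrightarrow\quad|\Phi_n(Q)-\Phi_n(Q')|\le1/n .\tag{8}$$

Let $Z_n$ be the sum of $\lambda_kb_k\max_j|z_{j,k}|$ over all earlier steps. Put

$$\rho_n=n+n^2(1+Z_n)+\max_{\mathcal K_n}|\Phi_n|,\qquad\tau_n=\ln(2n\rho_n).$$

Stage $n$ is the program of Theorem 1 for $f=\Phi_n(Q)-x$ on $\mathcal K_n$, with $\tau=\tau_n$, $\Lambda=n$, $\rho=\rho_n+2$ and $\varepsilon=2^{-n}$.

*Behavior in one stage.* The total movement before stage $n$ is bounded, independently of $x_1$, by a random variable of mean $Z_n\mathbb EL$. Apply Markov's inequality and the Borel–Cantelli lemma. Almost surely, for every $x_1$ and all large $n$:

- stage $n$ starts with $|x(0)|\le\rho_n$;
- its empirical games lie in $\mathcal K_n$;
- the event of Theorem 1 occurs.

Variation of constants, applied to $x-\operatorname{res}_f$, then gives

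$$\Big|x(\theta)-e^{-\theta}x(0)-\int_0^\theta e^{s-\theta}\Phi_n(Q(s))\,ds\Big|\le2^{1-n}.\tag{9}$$

This holds up to and including the first exit from the ball of radius $\rho_n+2$. It implies $|x(\theta)|\le\rho_n+1$, so there is no exit and (9) holds throughout the stage.

*Convergence.* Let $H_{n,j}$ be the convex hull of $\{\Phi_{n,j}(Q_m):m\ge m_n\}$. The intervals $\sigma(H_{n,j})$ converge to the point $a_j^*$. This is immediate in case (i), and follows from (8) and A3 in case (ii).

By (9), coordinate $x_j$ ends stage $n$ within $1/n+2^{1-n}$ of $H_{n,j}$. Until the end of stage $n+1$, it then stays within $o(1)$ of the convex hull of $H_{n,j}\cup H_{n+1,j}$. Since $\sigma$ is increasing and Lipschitz, $\sigma(x_k)\to a^*$. Since $b_k\to0$, also $a_k\to a^*$. ∎

### A.5 Proofs of Theorems 2–4 and Corollary 1

**Lemma 7.** *Let $F$ be a $[0,1]$-valued function of Baire class one on a metric space. There are continuous functions $F_n$ with values in $(0,1)$ such that $F_n\to F$ pointwise, and $F_n(y_n)\to F(y)$ whenever $y_n\to y$ and $F$ is continuous at $y$.*

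*Proof.* Define

$$F_n^-(y)=\inf_{y'}\big(F(y')+n\operatorname{dist}(y,y')\big),\qquad F_n^+(y)=\sup_{y'}\big(F(y')-n\operatorname{dist}(y,y')\big).$$

These functions are Lipschitz, and $F_n^-\le F\le F_n^+$. Both lie between the infimum and the supremum of $F$ on the closed ball of radius $1/n$ about $y$. Take any continuous functions converging pointwise to $F$. Clip the $n$th one to $[F_n^-,F_n^+]$, and then to $[\frac1{n+1},\frac n{n+1}]$. ∎

*Selecting a minimizer.* We use the nested-set construction of Kuratowski and Ryll-Nardzewski. For $U\in C(\mathcal A)$, start from $\mathcal A$ and repeatedly pass to the first of its $2^N$ closed dyadic subcubes that meets $\arg\min U$. The cubes shrink to a minimizer $\operatorname{sel}(U)$, which depends only on the set $\arg\min U$.

The functions whose minimizers meet a given closed cube form a closed set. So the functions for which a given cube is chosen form an $F_\sigma$ set. Preimages of open sets under $\operatorname{sel}_j$ are therefore $F_\sigma$. By the Lebesgue–Hausdorff theorem [17, Theorem 24.10], a real function on a separable metric space with this property is a pointwise limit of continuous functions.

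Let $F_{n,j}$ be the functions that Lemma 7 provides for $\operatorname{sel}_j$. If all minimizers of $U$ have the same $j$th coordinate, then $\operatorname{sel}_j$ is continuous at $U$, by compactness of $\mathcal A$.

*Centering.* Put $c(Q)=(c_j(Q_j))_j$ and $Q^\circ=T_{c(Q)}Q$. Both depend continuously on $Q\in\mathcal G$, and $(T_yQ)^\circ=Q^\circ$.

*Proof of Theorem 2.* Define $U_j(Q)\in C(\mathcal A)$ and $\Phi_n$ by

$$U_j(Q)(a)=\sum_iw_{ij}(Q)\Big(\max_{a_i'}Q_i(a_i',a_{-i})-Q_i(a)\Big),$$

$$\Phi_{n,j}(Q)=c_j(Q_j)+\sigma^{-1}\big(F_{n,j}(U_j(Q^\circ))\big).$$

These maps are continuous on $\mathcal G$.

Let $\mathcal I$ be the set of ancestors of $j$. The functions $T_xQ_i$, $i\in\mathcal I$, determine the weights $w_{ij}$ and the numbers $c_i(Q_i)-x_i$, $i\in\mathcal I$. They involve only the actions of nodes in $\mathcal I$, so they also determine $Q_i^\circ$ for $i\in\mathcal I$. Hence $\Phi_n(Q)-x$ is admissible. We use the schedule of Lemma 6 with $\mathcal D=\mathcal G$.

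Since $R$ has an equilibrium, the minimizers of $U_j(R)$ are the profiles at which all ancestors of $j$ play best responses. The map $\mu_{c(R)}$ carries the minimizers of $U_j(R^\circ)$ onto them.

If $R$ is connected, this set is the Nash set for every $j$. So $\operatorname{sel}(U_j(R^\circ))$ does not depend on $j$, and $\sigma(\Phi_n(R))$ converges to a Nash equilibrium. Lemma 6(ii) proves (b).

In case (a), let $a^*$ be the equilibrium. We claim that every minimizer $a$ of $U_j(R)$ has $a_j=a_j^*$. This is clear if $R$ is connected. In the quasiconcave case, freeze the ancestors of $j$ at $a$. The remaining nodes play a continuous quasiconcave game on a cube, which has an equilibrium [18]. They do not affect the payoffs of the ancestors. We thus obtain an equilibrium of $R$, which must be $a^*$.

It follows that $\operatorname{sel}_j$ is continuous at $U_j(R^\circ)$. Lemmas 7 and 6(i) prove (a). ∎

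*Proof of Theorem 3.* Suppose that $\Phi$ is learnable, and take a constant state. For fixed $x_1$, each $a_k$ is a continuous function of $R$. So $\Phi$ is of Baire class one. The symmetry of Section 2.2 gives equivariance.

Conversely, apply Lemma 7 to the coordinates of $\Phi$ to obtain $F_n:\mathcal C\to(0,1)^N$. Put $\Phi_n(Q)=c(Q)+\sigma^{-1}(F_n(Q^\circ))$. Then $\Phi_n(Q)-x$ is a function of $T_xQ$, hence admissible on $\mathcal C$, and

$$\sigma(\Phi_n(R))\to\mu_{c(R)}\Phi(R^\circ)=\Phi(R).$$

Lemma 6(ii) shows that $\Phi$ is learnable. If $\Phi$ is continuous at $R$, equivariance makes it continuous at $R^\circ$, and Lemma 6(i) applies. ∎

*Proof of Corollary 1.* The map $\Phi(Q)=\mu_{c(Q)}\operatorname{sel}(-\sum_jQ_j^\circ)$ selects a maximizer of $\sum_jQ_j$. It is equivariant and of Baire class one, and it is continuous wherever the maximizer is unique. Apply Theorem 3. ∎

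*Proof of Theorem 4.* Define $\mathcal K_n$ with a bound $n$ on the payoffs in place of the bound on their extensions. Analyticity was otherwise used only in Lemma 5, to pass from a box to $\mathbb R^N$.

In that lemma take $b=\infty$, and read derivatives of $q$ as distributions. A continuous distributional solution of $P(\partial_j)q=0$ solves this equation on every line parallel to $e_j$, as product test functions show. So (7) and the rest of the proof hold.

Each approximating field involves finitely many test functions, and hence lies in $\mathfrak L(b)$ for some finite $b$. Use that amplitude in the corresponding stage. The proof of Lemma 6 still gives $\sigma(x_k)\to a^*$, and the other arguments are unchanged. ∎

### A.6 Proof of Proposition 1

(i) We use a diagonal argument of the type used by Ryabko [19]. Give two nodes the common payoff $S(a_1+a_2)-(a_1-a_2)^2$, where $S$ is real. The only equilibrium is $(1,1)$ if $\mathbb ES>0$, and $(0,0)$ if $\mathbb ES<0$. Suppose that some rule always converges to an equilibrium.

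Let $V$ be uniform on the $2$-adic integers, and put $y_0=1$. For $l\ge1$, let $y_l$ have period $P_l$, a power of two to be chosen. It equals $5(-1/2)^l$ on a consecutive fraction $2^{-l}$ of its period, and $0$ elsewhere. The processes

$$S^{(n)}_k=\sum_{l\le n}y_l(k+V),\qquad 0\le n\le\infty,$$

are bounded, stationary and ergodic. For finite $n$ the mean is $(-1/4)^n$.

Given $S^{(n)}$, choose $k_n>k_{n-1}$ so that $a_{k_n}$ is within $1/4$ of the corresponding equilibrium with probability at least $1-2^{-n}$. Then choose $P_{n+1}\ge2^{n+1}k_n$.

The processes $S^{(\infty)}$ and $S^{(n)}$ differ by time $k_n$ with probability at most $\sum_{l>n}2^{1-l}=2^{1-n}$. By Borel–Cantelli, under $S^{(\infty)}$ the profiles $a_{k_n}$ eventually alternate between disjoint neighborhoods of $(0,0)$ and $(1,1)$. This contradicts convergence.

(ii) Take one node with $R(a)=a$. If $a_k\to1$, some open interval is never visited. Add a smooth bump there with a unique, higher maximum. The actions do not change, so the rule fails in the new game.

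(iii) Take

$$R_1=(a_1-\tfrac12)^2,\qquad R_2=-(a_2-a_3)^2,\qquad R_3=a_1a_3+(1-a_1)(a_2-a_3)^2 .$$

Node 1 must play $0$ or $1$. When $a_1=0$, nodes 2 and 3 have no equilibrium. So the only equilibrium is $(1,1,1)$. Replacing $a_1$ by $1-a_1$ in $R_3$ moves it to $(0,1,1)$. Node 1 behaves identically in the two games, so the rule fails in one of them. ∎

## Appendix B. Conditions for the Example

If $|\operatorname{Im}y_i|<\pi/2$, then $\operatorname{Re}\sigma(y_i)>0$ and $|\sigma(y_i)|<1$. The rate is a difference of two logarithms. On this tube, their arguments have real part at least $n_0$ and modulus at most $n_0+\sum_ig_{ij}$. Hence the bounds in A1 hold with $L=C(1+\sum_{i,j}g_{ij})$.

A stationary Gaussian process whose correlations vanish at infinity is ergodic. By Gebelein's inequality, the correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation. The payoff covariances therefore decay polynomially, and A3 holds with $d_m=1/m$.

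Each $R_j$ is strictly concave in $a_j$. This gives A2 and, by [18], an equilibrium. Positive mean cross gains make the game connected.

In the three-link example, choose $\kappa$ with $B/\kappa-n_0=\frac12$. The best responses are $a_j=(\frac12-\gamma a_{j+1})_+$. Their threefold composition is nonincreasing, so the equilibrium $a_j^*=1/(2+2\gamma)$ is unique. The Jacobian of gradient play there is $-(\kappa^2/B)(I+\gamma P)$, where $P$ is a cyclic permutation matrix. Two of its eigenvalues have real part $(\kappa^2/B)(\gamma/2-1)>0$.
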